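\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\PC}{\textsc{Pure-Circuit}}

\title{A Short Proof that Pacing for Second-Price Auctions\\ is PPAD-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A budget-constrained buyer who takes part in many auctions can control her spending by pacing, that is, by scaling all her bids by one multiplier. For second-price auctions, Chen, Kroer and Kumar proved that finding an exact pacing equilibrium is in PPAD, and that finding one with inverse-polynomial error is PPAD-hard.

We give short proofs of both statements. For hardness, we reduce from \PC{} to a market with one good per buyer, whose value matrix is a multiple of an adjacency matrix plus a multiple of the identity. It needs neither the rich auxiliary buyers nor the geometric sequences of goods used in earlier reductions from that problem, and it tolerates the constant error $1/20$. For membership, we write down a two-line piecewise-linear map whose fixed points give exact equilibria, and apply the theorem of Etessami and Yannakakis on such maps. It needs no smoothing of ties and no optimization gate.
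\end{abstract}

\section{Introduction}

An Internet advertiser typically has one budget to cover a very large number of auctions. A common way to respect it is \emph{pacing}: in every auction she bids her value times a multiplier between zero and one. The multiplier she needs depends on the prices she faces, and in second-price auctions those prices are the paced bids of her competitors. A \emph{pacing equilibrium} is a choice of multipliers and allocations under which no buyer overspends, and only buyers who exhaust their budgets scale their bids down.

\citet{conitzer2022} introduced this notion, proved that an equilibrium always exists, and asked how hard it is to find one. \citet{ckk2024} showed that the problem is complete for PPAD, the class of search problems defined by \citet{papadimitriou1994} that captures the computation of Brouwer fixed points and of two-player Nash equilibria. Such a theorem consists of two polynomial-time reductions: one from a PPAD-hard problem to pacing, and one from pacing to a problem in PPAD. Both have since been revisited, the first by \citet{chenli2025} and \citet{liu2026}, and the second by \citet{fhhh2024}. In this paper we simplify both further, so that each proof takes about a page.

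\subsection{Main Contributions}

We reprove the two main theorems of \citet{ckk2024}. Throughout, values and budgets are rational numbers given in binary.

\begin{theorem}\label{thm:membership}
The problem of computing an exact pacing equilibrium of a second-price pacing game belongs to PPAD.
\end{theorem}

The second theorem concerns $(\delta,\gamma)$-approximate equilibria (Definition~\ref{def:pe}). Here $\delta$ bounds how far a winning bid may fall below the highest bid, and $\gamma$ bounds the amount of unnecessary pacing.

\begin{theorem}\label{thm:hardness}
Computing a $(\delta,\gamma)$-approximate pacing equilibrium of a second-price pacing game with $n$ buyers is PPAD-hard for $\delta=\gamma=1/20$, and also for $\delta=\gamma=1/n^c$, where $c>0$ is any constant. This holds even if every buyer values at most three goods and every good is valued by at most three buyers.
\end{theorem}

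An exact equilibrium is also an approximate one. Hence the exact problem and the approximate problems of Theorem~\ref{thm:hardness} are all PPAD-complete.

Our contribution lies in the proofs. In particular, hardness for constant error is already known (see Section~\ref{sec:related}). We use two published results, neither of which involves auctions: the PPAD-hardness of \PC{} (Theorem~\ref{thm:pc}), and the PPAD-membership of piecewise-linear fixed points (Theorem~\ref{thm:ey}). The first is also the starting point of \citet{chenli2025} and \citet{liu2026}, and the second is also that of \citet{fhhh2024}. So we import nothing that the simplest earlier proofs known to us do not.

\subsection{Techniques Used}

\textbf{Hardness.} As in \citet{ckk2024}, a buyer $i$ sends a signal to a buyer $j$ by setting the price of a good that $j$ values much more. As in \citet{chenli2025}, multipliers encode the nodes of a \PC{} instance, a budget acts as a threshold on the incoming signal, and two different thresholds implement purification. The obstacle is that the influence can run backwards. If $j$ cannot afford the good, she lowers her bid until $i$ has to buy part of it, and this disturbs the spending of $i$.

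\citet{chenli2025} prevent backward payments. Besides a good for each wire, they add a rich buyer and a further good for each node, and prove that these keep the multipliers above a floor. \citet{liu2026} drops the floor and instead makes the backward payments small, by replacing each wire with a sequence of at least 31 goods whose values to the receiver are geometrically spaced.

We follow Liu in allowing backward payments. Our observation is that no gadget is needed to bound them: it is enough to choose each budget \emph{close to the largest possible price}. A paced buyer must spend nearly her whole budget, so even when she cannot afford her good she pays for most of it, and little is left for anyone else. One good per buyer then suffices. All her predecessors bid on it, and the second-price rule takes the maximum of their signals.

\textbf{Membership.} Here the obstacle is that allocations jump when bids cross. \citet{ckk2024} smooth the allocation rule, apply Sperner's lemma, restore exact ties with a rounding algorithm, and finish with a linear program. \citet[Section~7]{fhhh2024} replace these steps with a piecewise-linear map on multipliers and \emph{payments}. Each multiplier is determined by one equation. The payments are optimal solutions of a linear program, which is solved inside the map by their linear-OPT-gate, a general device whose construction is the main technical result of their paper.

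We keep their choice of variables and remove both the linear program and the gate. In our map each buyer offers to pay the part of the price that the others have left unpaid, less the amount by which she is outbid. At a fixed point, a highest bidder ensures that the price is covered, and then nobody who is outbid pays anything. The encoding of a complementarity condition as an equation $z=\max\{0,z-f(z)\}$, which underlies both lines of the map, is classical \citep[see][]{eaves1971}.

\subsection{Additional Related Work}\label{sec:related}

The two later hardness proofs aim at large constants, which we do not match. Their main theorems take $\delta=0$ and require a buyer who spends less than a $1-\gamma$ fraction of her budget to have multiplier exactly one. For this notion \citet{chenli2025} prove hardness for every constant $\gamma<1/3$, with at most four goods per buyer, and \citet{liu2026} proves it for every constant $\gamma<1$. Both papers treat further relaxations in appendices.

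Second-price pacing equilibria can be found in polynomial time when the number of buyers \citep{yan2026} or of goods \citep{huang2026} is constant. Under the first-price rule, pacing equilibria are described by a convex program \citep{conitzer2022first}.

\section{Model}

A \emph{second-price pacing game} (SPP game) $G=(n,m,(v_{ij}),(B_i))$ has $n$ buyers and $m$ goods. Buyer $i$ has a budget $B_i>0$ and a value $v_{ij}\ge 0$ for good $j$; we say that she \emph{values} the good if $v_{ij}>0$. Every buyer values some good, and every good is valued by some buyer.

Given multipliers $\alpha\in[0,1]^n$, buyer $i$ bids $\alpha_iv_{ij}$ on good $j$. The highest bid on good $j$ and its price, the second-highest bid, are
\begin{equation}\label{eq:hp}
h_j(\alpha)=\max_{i}\alpha_iv_{ij}
\qquad\text{and}\qquad
p_j(\alpha)=\max_{i\ne k}\,\min\{\alpha_iv_{ij},\alpha_kv_{kj}\},
\end{equation}
with $p_j(\alpha)=0$ if $n=1$. We write $h_j$ and $p_j$ when $\alpha$ is clear. An \emph{allocation} is a matrix $x\in[0,1]^{n\times m}$ with $\sum_i x_{ij}\le 1$ for all $j$. Buyer $i$ \emph{pays} $x_{ij}p_j$ for good $j$, and she \emph{spends} $S_i=\sum_j x_{ij}p_j$ in total.

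\begin{definition}[Exact and Approximate Pacing Equilibria]\label{def:pe}
Let $\delta,\gamma\in[0,1)$. Multipliers $\alpha$ and an allocation $x$ form a \emph{$(\delta,\gamma)$-approximate pacing equilibrium} if the following hold for every buyer $i$ and good $j$:
\begin{itemize}
\item[(a)] if $x_{ij}>0$, then $\alpha_iv_{ij}\ge(1-\delta)h_j$;
\item[(b)] if $h_j>0$, then $\sum_k x_{kj}=1$;
\item[(c)] $S_i\le B_i$;
\item[(d)] if $S_i<(1-\gamma)B_i$, then $\alpha_i\ge 1-\gamma$.
\end{itemize}
When $\delta=\gamma=0$, we call $(\alpha,x)$ an (exact) \emph{pacing equilibrium}.
\end{definition}

These are the notions used by \citet{ckk2024}. Increasing $\delta$ or $\gamma$ only weakens the conditions.

\section{Hardness Results}

In this section we prove Theorem~\ref{thm:hardness}. An instance of \PC{} consists of a set $V$ of nodes and a set of gates. The nodes of any one gate are distinct, every node is an output of exactly one gate, and cycles are allowed. A solution is a map $\chi:V\to\{0,1,\bot\}$ that satisfies all gates, which are of two kinds:
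\begin{itemize}
\item A NOR gate has one or two inputs and one output. If some input is $1$, the output must be $0$. If all inputs are $0$, the output must be $1$. (With one input, this is the NOT gate.)
\item A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.
\end{itemize}

\begin{theorem}[{\citealp[Corollary~2.3]{dfhm2024}}]\label{thm:pc}
\PC{} with these gates is PPAD-complete, even when every node is an input of exactly one gate.
\end{theorem}

\subsection{The SPP Game}

Given an instance as in Theorem~\ref{thm:pc}, we form a directed graph. Its vertices are the nodes of $V$ together with one new vertex, called a \emph{relay}, for each PURIFY gate. A NOR gate contributes an arc from each input to the output. A PURIFY gate with input $i$, relay $z$, first output $j$ and second output $k$ contributes the arcs $i\to z$, $z\to j$ and $z\to k$.

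The game $G$ has a buyer $j$ and a good $j$ for each vertex $j$, with
\[
v_{ij}=\begin{cases}10^4&\text{if } i=j,\\ 10&\text{if } i\to j,\\ 0&\text{otherwise,}\end{cases}
\qquad\quad
B_j=\begin{cases}7&\text{if $j$ is the second output of a PURIFY gate,}\\ 9&\text{otherwise.}\end{cases}
\]

The graph has no loops, and every vertex has one or two predecessors. A node of $V$ has exactly one successor. This successor is a relay or the output of a NOR gate, so its budget is $9$. A relay has two successors, with budgets $9$ and $7$. In particular, every buyer values at most three goods and every good is valued by at most three buyers.

\subsection{Structure of Approximate Pacing Equilibria of $G$}

Fix a $(1/20,1/20)$-approximate pacing equilibrium $(\alpha,x)$ of $G$. Call buyer $j$ \emph{low} if $\alpha_j\le 1/500$ and \emph{high} if $\alpha_j\ge 0.95$. Let
\[
r_j=10\max_{i\to j}\alpha_i
\]
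be the largest bid on good $j$ by a buyer other than $j$, so that $p_j\le r_j\le 10$. Conditions (a) and (d) give, respectively,
\begin{align}
x_{ij}>0\ &\Longrightarrow\ p_j\le h_j\le \alpha_iv_{ij}/0.95,\label{eq:pay}\\
j\text{ is not high}\ &\Longrightarrow\ S_j\ge 0.95B_j\ge B_j-0.45.\label{eq:spend}
\end{align}
By \eqref{eq:pay}, a buyer pays only for her own good and for the goods of her successors. The second part of the next lemma bounds the latter payments and is the key step of the reduction.

\begin{lemma}\label{lem:own}
The following hold for every vertex $j$.
\begin{itemize}
\item[(i)] If buyer $j$ is not low, then she receives all of good $j$ and pays $r_j$ for it.
\item[(ii)] The buyers other than $j$ together pay at most $10.5-B_j$ for good $j$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose $j$ is not low. She bids more than $20$ on good $j$, and all other bids on it are at most $10<0.95\cdot 20$. By (a) and (b) she receives the whole good, at price $r_j$. This proves (i), and also (ii) in this case.

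Now suppose $j$ is low. She has at most two successors, and by \eqref{eq:pay} she pays at most $0.02/0.95<0.025$ for each of their goods. By \eqref{eq:spend} she therefore pays at least $B_j-0.5$ for good $j$. All payments for this good sum to at most $p_j\le 10$, which leaves at most $10.5-B_j$ to the others.
\end{proof}

\begin{lemma}\label{lem:threshold}
The following hold for every vertex $j$.
\begin{itemize}
\item[(i)] If $r_j>B_j$, then $j$ is low.
\item[(ii)] If $r_j\le 1$, then $j$ is high.
\item[(iii)] If $j\in V$, $B_j=9$ and $r_j\le 7$, then $j$ is high.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:own}(i) and the budget constraint (c).

Buyer $j$ pays at most $r_j$ for her own good. By Lemma~\ref{lem:own}(ii), she pays at most $1.5$ for the good of a successor with budget $9$, and at most $3.5$ for that of a successor with budget $7$. In case (ii) this gives $S_j\le 1+1.5+3.5=6<B_j-0.45$. In case (iii) her only successor has budget $9$, so $S_j\le 7+1.5=8.5<B_j-0.45$. In both cases $j$ is high by \eqref{eq:spend}.
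\end{proof}

\subsection{Extracting Circuit Solutions from $G$}

For every vertex $j$, let $\chi(j)=0$ if $j$ is low, $\chi(j)=1$ if $j$ is high, and $\chi(j)=\bot$ otherwise.

\begin{lemma}\label{lem:decode}
The restriction of $\chi$ to $V$ solves the \PC{} instance.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:threshold}. If some predecessor of a vertex $j$ is high, then $r_j\ge 9.5>B_j$, so $j$ is low. If all its predecessors are low, then $r_j\le 0.02$, so $j$ is high. Thus every vertex obeys the NOR rule with respect to its predecessors. In particular all NOR gates are satisfied.

Consider a PURIFY gate with input $i$, relay $z$, and outputs $j$ and $k$, where $B_j=9$ and $B_k=7$. If $\chi(i)\in\{0,1\}$, the NOR rule gives $\chi(z)=1-\chi(i)$ and then $\chi(j)=\chi(k)=\chi(i)$. For any input we have $r_j=r_k=10\alpha_z$. If this number exceeds $7$, then $k$ is low by Lemma~\ref{lem:threshold}(i). Otherwise $j$ is high by Lemma~\ref{lem:threshold}(iii). So at least one output lies in $\{0,1\}$.
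\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hardness}]
Both $G$ and $\chi$ are computable in polynomial time, so the case $\delta=\gamma=1/20$ follows from Theorem~\ref{thm:pc} and Lemma~\ref{lem:decode}. Given a constant $c>0$, first replace the circuit with $\lceil 20^{1/c}\rceil$ disjoint copies of itself. The number $n$ of buyers then satisfies $1/n^c\le 1/20$. Every $(1/n^c,1/n^c)$-approximate equilibrium is therefore $(1/20,1/20)$-approximate, and yields a solution of each copy.
\end{proof}

\section{Existence of Pacing Equilibria and Membership in PPAD}

In this section we prove Theorem~\ref{thm:membership}. A \emph{piecewise-linear circuit} is an acyclic circuit over the reals, built from inputs and rational constants using $+$, $-$, $\max$, $\min$ and multiplication by rational constants. We use the inclusion of Linear-FIXP in PPAD.

\begin{theorem}[\citealp{ey2010}]\label{thm:ey}
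If a piecewise-linear circuit computes a map $F:[0,1]^d\to[0,1]^d$, then $F$ has a rational fixed point whose bit length is polynomial in the size of the circuit. Given such a circuit, the problem of computing an exact fixed point is in PPAD.
\end{theorem}

Let $G$ be any SPP game. Dividing all values and budgets by the largest value does not change the equilibria, so we assume that $v_{ij}\le 1$ for all $i$ and $j$. We use a variable $q_{ij}$ for the payment of buyer $i$ for good $j$, and write $[y]^+=\max\{y,0\}$. For $(\alpha,q)\in[0,1]^n\times[0,1]^{n\times m}$, define $F(\alpha,q)=(\alpha',q')$ by
\begin{align}
q'_{ij}&=\Big[\,p_j(\alpha)-\sum_{k\ne i}q_{kj}-\big(h_j(\alpha)-\alpha_iv_{ij}\big)\Big]^+,\label{eq:q}\\
\alpha'_i&=\min\Big\{1,\ \Big[\alpha_i+B_i-\sum_{j}q_{ij}\Big]^+\Big\}.\label{eq:alpha}
\end{align}
Since $0\le q'_{ij}\le p_j(\alpha)\le 1$ and $0\le\alpha_i'\le 1$, the map $F$ sends the unit cube to itself. Formulas \eqref{eq:hp}, \eqref{eq:q} and \eqref{eq:alpha} form a piecewise-linear circuit for $F$ with $O(n^2m)$ gates.

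\begin{lemma}\label{lem:fixed}
Let $(\alpha,q)$ be a fixed point of $F$ and let $j$ be a good. Then $\sum_i q_{ij}=p_j$, and $q_{ij}>0$ only if $\alpha_iv_{ij}=h_j$.
\end{lemma}

\begin{proof}
Let $e=p_j-\sum_k q_{kj}$ be the unpaid part of the price, and let $d_i=h_j-\alpha_iv_{ij}\ge 0$. Equation \eqref{eq:q} reads $q_{ij}=[q_{ij}+e-d_i]^+$. Hence $e\le d_i$ for every $i$, with equality whenever $q_{ij}>0$. A highest bidder has $d_i=0$, so $e\le 0$.

For any $i$ with $q_{ij}>0$ we now get $0\le d_i=e\le 0$, that is, $d_i=e=0$. If there is no such $i$, then $e=p_j\ge 0$, and again $e=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:membership}]
By Theorem~\ref{thm:ey}, it suffices to turn a rational fixed point $(\alpha,q)$ of $F$ into a pacing equilibrium in polynomial time. If $p_j>0$, set $x_{ij}=q_{ij}/p_j$ for all $i$. If $p_j=0$, give all of good $j$ to one highest bidder. By Lemma~\ref{lem:fixed}, $x$ is an allocation that satisfies (a) and (b) with $\delta=0$, and $x_{ij}p_j=q_{ij}$ in both cases. So \eqref{eq:alpha} becomes
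\[
\alpha_i=\min\big\{1,\ [\alpha_i+B_i-S_i]^+\big\}.
\]
If $S_i<B_i$, this equation forces $\alpha_i=1$, which is (d) with $\gamma=0$. If $S_i>B_i$, it forces $\alpha_i=0$. But then (a) gives $p_j\le h_j=0$ for every good $j$ with $x_{ij}>0$, so $S_i=0<B_i$, a contradiction. Hence (c) holds as well, and $(\alpha,x)$ is a pacing equilibrium.
\end{proof}

The proof also shows that every SPP game with rational data has a rational pacing equilibrium of polynomial bit length.

\section{Conclusion}

Given two general results about PPAD, the completeness theorem of \citet{ckk2024} follows from two elementary observations. A paced buyer whose budget nearly covers her good leaves little of its price to her competitors, which lets a market with one good per buyer simulate a circuit. And the payments in a second-price auction, ties included, are enforced by the single piecewise-linear rule \eqref{eq:q}. The first observation needs paced buyers to spend most of their budgets, so it is limited to small $\gamma$. For $\gamma$ close to one, it does not replace the construction of \citet{liu2026}.

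\end{document}
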